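# A SHORT CONVERGENCE PROOF FOR THE NONMONOTONE SPECTRAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Cheng, Chen and Li for the nonmonotone spectral gradient method applied to $f+\psi$, with $f$ smooth and $\psi$ convex. As in their work, the initial level set is assumed to lie in the interior of a compact convex set on which $\nabla f$ is Lipschitz continuous. The proof rests on one inequality: when both are measured from the reference value of the line search, the actual decrease is at least a fixed fraction of the predicted decrease. From it we deduce that the objective values converge, the search directions tend to zero, and all limit points are stationary. The same inequality gives an $O(1/k)$ rate for convex $f$ and an R-linear rate for strongly convex $f$, each by induction on $k$ and with explicit constants.

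*Mathematics Subject Classification.* 90C06, 90C25, 65K05.

*Key words and phrases.* Nonmonotone line search, Barzilai–Borwein method, nonsmooth optimization, convergence rate.

## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\psi(x), \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Every finite convex $\psi$ is allowed. The standard example in sparse recovery is $f(x)=\frac12\|Ax-b\|^2$ with $\psi$ a positive multiple of the $\ell_1$ norm.

Cheng, Chen and Li [4] solve (1.1) by a method they call NBB. It combines the search direction of Tseng and Yun [12], the Barzilai–Borwein scaling [2], and the line search of Grippo, Lampariello and Lucidi [6], which compares a trial value with the largest of the last $M$ objective values. The method extends the spectral projected gradient method [3]. It is also close to SpaRSA [13], which backtracks on the scaling instead of the step length. For finite $\psi$, and under Assumption 3.1 below, three theorems are given in [4]: global convergence, an $O(1/k)$ rate for convex $f$, and an R-linear rate for strongly convex $f$.

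The usual proof of global convergence, followed in [4, 13], comes from [6]. It selects the iterates at which the reference values are attained and runs a backward induction on two families of limits. Azmi and Bernreuther [1] instead pass from these iterates to the whole sequence by bounding the growth of the gradient mapping.

Rates are proved by separate arguments. Dai [5] obtained R-linear convergence for smooth strongly convex problems. Hager, Phan and Zhang [7] obtained both rates for SpaRSA by selecting a maximizing index in each block of $M$ iterations. Their sublinear proof uses the global convergence theorem, and their linear proof has two cases. The sublinear proof in [4] is similar, while the linear proof there goes through an error bound.

The closest work to ours is that of Jia and Wang [8, Proposition 5.1]. For a SpaRSA-type method, they combine the acceptance test with a bound on the increase of $\phi$ in one step, and show that the decrease of the reference value over $M$ iterations controls the squared step. Bounds on the one-step increase also appear in [10]. The setting of [8] allows nonconvex $\psi$ and unbounded level sets. There the proposition is derived after the backward induction, on which the proof of stationarity still rests. The propagation step (3.5) below is in substance that of Jia and Wang.

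In this paper we prove all three theorems of [4], under Assumption 3.1, from the single inequality

$$\phi_k^{\max}-\phi(x_{k+1})\ \ge\ c\,\big[\phi_k^{\max}-\phi(x_k)-\Delta_k\big]. \tag{1.2}$$

Here $\phi_k^{\max}$ is the reference value, $\Delta_k\le0$ is the predicted change of $\phi$, and $c\in(0,1)$ is a constant. The inequality resembles the ratio tests of nonmonotone trust-region methods [11], but here it follows from the line search.

The simplification comes from keeping the slack $\phi_k^{\max}-\phi(x_k)$ on the right of (1.2). The bracket then controls the objective values and the directions together, and for convex $f$ it is bounded below directly in terms of $\phi_k^{\max}-\min\phi$. The proof needs no backward induction, no subsequence of maximizing indices, no error bound and no case distinction. The rates do not depend on the global convergence theorem.

Section 2 recalls the method and two standard estimates. Section 3 proves (1.2) and global convergence, and Section 4 proves the rates. No result of the papers above is used without proof.

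We write $\|\cdot\|$ for the Euclidean norm and $\partial\psi$ for the convex subdifferential. A point $x$ is stationary if $-\nabla f(x)\in\partial\psi(x)$.

## 2. Motivation and properties

Fix $0<\lambda_{\min}\le\lambda_{\max}$. Given $x_k$ with $\psi(x_k)<\infty$ and $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, the direction $d_k$ is the unique minimizer of the strongly convex model

$$\Phi_k(v):=f(x_k)+\nabla f(x_k)^Tv+\frac{\lambda_k}{2}\|v\|^2+\psi(x_k+v). \tag{2.1}$$

Put $\Delta_k:=\nabla f(x_k)^Td_k+\psi(x_k+d_k)-\psi(x_k)$, so that

$$\Phi_k(d_k)=\phi(x_k)+\Delta_k+\frac{\lambda_k}{2}\|d_k\|^2. \tag{2.2}$$

The following estimates are standard; compare [12].

**Lemma 2.1.** *We have*

$$\Delta_k\le-\frac{\lambda_{\min}}2\|d_k\|^2\le0. \tag{2.3}$$

*Let $\alpha\in[0,1]$, and suppose that $\nabla f$ is $L$-Lipschitz on a convex set containing $x_k$ and $x_k+\alpha d_k$. Then, with $\kappa:=L/\lambda_{\min}$,*

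$$\phi(x_k+\alpha d_k)\le\phi(x_k)+\alpha(1-\kappa\alpha)\Delta_k. \tag{2.4}$$

*Proof.* Inequality (2.3) follows from (2.2) and $\Phi_k(d_k)\le\Phi_k(0)=\phi(x_k)$. Integrating $\nabla f$ along the segment and using the convexity of $\psi$ gives

$$\phi(x_k+\alpha d_k)\le\phi(x_k)+\alpha\Delta_k+\frac L2\alpha^2\|d_k\|^2 .$$

By (2.3), the last term is at most $-\kappa\alpha^2\Delta_k$. $\square$

**Algorithm 2.1** (NBB [4]).

*Step 0.* Choose $x_0$ with $\psi(x_0)<\infty$, numbers $\rho,\delta\in(0,1)$, and an integer $M\ge1$. Set $k=0$.

*Step 1.* Pick any $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and compute $d_k$.

*Step 2.* Put $\phi_k^{\max}:=\max\{\phi(x_j):\max(0,k-M+1)\le j\le k\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$\phi(x_k+\alpha d_k)\le\phi_k^{\max}+\delta\alpha\Delta_k. \tag{2.5}$$

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

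The safeguarded Barzilai–Borwein value is one admissible choice of $\lambda_k$. We omit the stopping test, since a stopped run is an initial segment of an infinite one.

## 3. Convergence analysis

Our hypothesis is that of [4].

**Assumption 3.1.** There is a compact convex set $K$ such that

(i) $\Omega:=\{x:\phi(x)\le\phi(x_0)\}$ lies in the interior of $K$;

(ii) $\nabla f$ is Lipschitz continuous on $K$ with constant $L>0$.

Since $\phi$ is lower semicontinuous, it attains its minimum $\phi^*$ at some $x^*\in\Omega$. Define

$$\kappa:=\frac{L}{\lambda_{\min}},\qquad \tau:=\min\Big\{1,\frac{1-\delta}{\kappa}\Big\},\qquad c:=\Big(1+\frac\kappa\delta+\frac1{\delta\rho\tau}\Big)^{-1}\in(0,1).$$

The predicted decrease from the reference value is

$$G_k:=\big[\phi_k^{\max}-\phi(x_k)\big]+\big[-\Delta_k\big].$$

Both brackets are nonnegative.

**Lemma 3.1.** *Under Assumption 3.1, Algorithm 2.1 is well defined, its iterates lie in $\Omega$, and $\{\phi_k^{\max}\}$ is nonincreasing. Moreover, for all $k\ge0$,*

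$$\phi(x_{k+1})\le\phi_k^{\max}-c\,G_k. \tag{3.1}$$

*Proof.* Assume inductively that $x_0,\dots,x_k\in\Omega$. If $0\le\alpha\le\tau$ and $x_k+\alpha d_k\in K$, then (2.4) gives

$$\phi(x_k+\alpha d_k)\le\phi(x_k)+\delta\alpha\Delta_k, \tag{3.2}$$

so this point lies in $\Omega\subset\operatorname{int}K$. Thus the segment from $x_k$ to $x_k+\tau d_k$ starts in $K$ and never meets its boundary. It therefore lies in $K$, and (3.2) holds for every $\alpha\in[0,\tau]$.

All such $\alpha$ pass the test (2.5), so $\alpha_k$ exists and $\alpha_k\ge\rho\tau$. The test also gives $\phi(x_{k+1})\le\phi_k^{\max}$. Hence $x_{k+1}\in\Omega$ and $\phi_{k+1}^{\max}\le\phi_k^{\max}$.

Now $x_{k+1}\in K$, so (2.4) applies with $\alpha=\alpha_k$ and yields

$$\phi(x_{k+1})-\phi(x_k)\le-\kappa\alpha_k\Delta_k. \tag{3.3}$$

Let $A_k:=\phi_k^{\max}-\phi(x_{k+1})$. The test (2.5) says that $-\alpha_k\Delta_k\le A_k/\delta$. Consequently,

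$$G_k=A_k+\big[\phi(x_{k+1})-\phi(x_k)\big]-\Delta_k\le A_k+\frac{\kappa}{\delta}A_k+\frac{1}{\delta\rho\tau}A_k=\frac{A_k}{c}.\qquad\square$$

**Theorem 3.1.** *Under Assumption 3.1, the sequence generated by Algorithm 2.1 has the following properties.*

(1) *$\{\phi(x_k)\}$ converges to a finite limit, and $d_k\to0$.*

(2) *All limit points of $\{x_k\}$ are stationary.*

*Proof.* Fix $k$ and let $j\ge k$. By (3.1), $\Delta_j\le0$ and $\phi_j^{\max}\le\phi_k^{\max}$,

$$\phi(x_{j+1})\le(1-c)\phi_k^{\max}+c\,\phi(x_j). \tag{3.4}$$

Equivalently,

$$\phi_k^{\max}-\phi(x_{j+1})\ge c\,\big[\phi_k^{\max}-\phi(x_j)\big]. \tag{3.5}$$

By (3.1), the gap $\phi_k^{\max}-\phi(x_{k+1})$ is at least $cG_k$. So (3.5) gives $\phi_k^{\max}-\phi(x_{k+i})\ge c^iG_k\ge c^MG_k$ for $i=1,\dots,M$. That is,

$$c^MG_k\le\phi_k^{\max}-\phi_{k+M}^{\max}. \tag{3.6}$$

The sequence $\{\phi_k^{\max}\}$ is nonincreasing and bounded below by $\phi^*$, so it converges and $G_k\to0$. Hence $\phi_k^{\max}-\phi(x_k)\to0$ and $\Delta_k\to0$. With (2.3), this proves (1).

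The optimality condition for $d_k$ is $-\nabla f(x_k)-\lambda_kd_k\in\partial\psi(x_k+d_k)$. Thus, for every $z$,

$$\psi(z)\ge\psi(x_k+d_k)-\big(\nabla f(x_k)+\lambda_kd_k\big)^T(z-x_k-d_k).$$

Let $x_k\to\bar x$ along a subsequence. Since $d_k\to0$, $\lambda_k\le\lambda_{\max}$ and $\psi$ is lower semicontinuous, we obtain $\psi(z)\ge\psi(\bar x)-\nabla f(\bar x)^T(z-\bar x)$. This proves (2). $\square$

**Remark.** Summing (3.6) and using (2.3) gives the stronger conclusion

$$\frac{\lambda_{\min}}2\sum_{k\ge0}\|d_k\|^2\le\sum_{k\ge0}G_k\le Mc^{-M}\big(\phi(x_0)-\phi^*\big).$$

## 4. Convergence rates

Write $e_k:=\phi(x_k)-\phi^*$ and $r_k:=\phi_k^{\max}-\phi^*$. Then $0\le e_k\le r_k\le e_0$. Both rates follow by choosing $t$ in the next lemma. The comparison point in its proof is the one used by Nesterov [9] and in [7].

**Lemma 4.1.** *If Assumption 3.1 holds and $f$ is convex, then for all $k\ge0$ and $t\in[0,1]$,*

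$$e_{k+1}\le(1-ct)\,r_k+\frac{c\lambda_{\max}}2\,t^2\|x_k-x^*\|^2. \tag{4.1}$$

*Proof.* Let $v=t(x^*-x_k)$. By (2.2), the minimality of $d_k$, and the convexity of $f$,

$$\phi(x_k)+\Delta_k\le\Phi_k(d_k)\le\Phi_k(v)\le\phi(x_k+v)+\frac{\lambda_{\max}}2\|v\|^2 .$$

Since $\phi$ is convex, $\phi(x_k+v)\le(1-t)\phi(x_k)+t\phi^*\le\phi_k^{\max}-tr_k$. Hence $G_k\ge tr_k-\frac{\lambda_{\max}}2\|v\|^2$. Substitute this into (3.1). $\square$

### 4.1. Sublinear convergence for convex functions

**Theorem 4.1.** *Let Assumption 3.1 hold and let $f$ be convex. Put $B:=\max\{e_0,\ \lambda_{\max}(\operatorname{diam}K)^2\}$ and $a:=2MB/c$. Then*

$$\phi(x_k)-\phi^*\le\frac a{k+M}\qquad(k\ge0).$$

*In particular, $\phi(x_k)-\phi^*\le a/k$ for all $k\ge1$.*

*Proof.* Taking $t=r_k/B\in[0,1]$ in (4.1) gives

$$e_{k+1}\le r_k-\frac{c}{2B}r_k^2=r_k\Big(1-\frac Mar_k\Big)\le\frac{r_k}{1+Mr_k/a}. \tag{4.2}$$

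The claim holds for $k=0$, since $e_0\le B\le a/M$. If it holds up to index $k$, then $r_k\le a/(k+1)$, because $r_k$ involves only indices $j\ge k+1-M$. The last expression in (4.2) increases with $r_k$, so $e_{k+1}\le a/(k+1+M)$. $\square$

### 4.2. Linear convergence for strongly convex functions

Let $f$ be strongly convex with modulus $\mu>0$, meaning that

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac\mu2\|x-y\|^2\qquad(x,y\in\mathbb R^n).$$

Take $y=x^*$ and add the subgradient inequality for $-\nabla f(x^*)\in\partial\psi(x^*)$. This gives

$$\phi(x)-\phi^*\ge\frac\mu2\|x-x^*\|^2\qquad(x\in\Omega). \tag{4.3}$$

As in [7], convexity and this growth condition are all that we need.

**Theorem 4.2.** *Let Assumption 3.1 hold. Suppose that $f$ is strongly convex with modulus $\mu>0$, or more generally that $f$ is convex and (4.3) holds with some $\mu>0$. Put*

$$t:=\min\Big\{1,\frac\mu{2\lambda_{\max}}\Big\},\qquad\theta:=\Big(1-\frac{ct}2\Big)^{1/M}\in(0,1),\qquad\bar c:=\theta^{-M}\Big(1+\frac\kappa{\delta\tau}\Big)^{M-1}.$$

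*Then*

$$\phi(x_k)-\phi^*\le\theta^k\big(\phi(x_0)-\phi^*\big)\qquad(k\ge0), \tag{4.4}$$

$$\phi(x_k)-\phi^*\le\bar c\,\theta^k\big(\phi(x_1)-\phi^*\big)\qquad(k\ge1). \tag{4.5}$$

*Proof.* By (4.3), $\|x_k-x^*\|^2\le2r_k/\mu$. So (4.1) gives

$$e_{k+1}\le\Big(1-ct+\frac{c\lambda_{\max}t^2}\mu\Big)r_k\le\theta^Mr_k .$$

Suppose that a bound $e_j\le C\theta^j$ holds for all indices $j$ entering $r_k$. Then $r_k\le C\theta^{k+1-M}$, and hence $e_{k+1}\le C\theta^{k+1}$. Induction from $k=0$ with $C=e_0$ proves (4.4).

For (4.5), the same induction applies from $k=M$ with $C=\bar c\,e_1$, once the bound is known for $1\le j\le M$. Taking $\alpha=\tau$ in (3.2) gives $-\Delta_k\le e_k/(\delta\tau)$. By (3.3), $e_{k+1}\le\big(1+\kappa/(\delta\tau)\big)e_k$ for every $k$. Therefore $e_j\le\bar c\,\theta^Me_1\le\bar c\,\theta^je_1$ for $1\le j\le M$. $\square$

**Remark.** Inequality (4.5) is the form stated in [4]. If $e_1>0$, enlarging $\bar c$ covers $k=0$ as well. If $e_1=0<e_0$, no constant can cover $k=0$, so the restriction $k\ge1$ is necessary in general. By (4.3) and (4.4), the iterates also converge R-linearly to $x^*$.

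## 5. Conclusions

Under Assumption 3.1, the acceptance test and the descent estimate combine into inequality (3.1). Following it for $M$ steps gives global convergence. Comparing the model with one point on the segment to a minimizer gives the sublinear rate for convex $f$ and the R-linear rate for strongly convex $f$. In the bounds of Theorem 4.1 and (4.4), the memory length $M$ enters only by replacing $k$ with $k/M$.
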